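# LOG LOG LAWS FOR POSITIVITY SETS IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $G$ be a vector space of real functions on a probability space, subject only to a Suslin measurability condition, and let $\mathcal C$ consist of the sets $\{g>0\}$, $g\in G$. Let $\tau$ be the number of random observations needed to determine every $g\in G$ at one further random point. We show that the expected supremum of the empirical process on $\mathcal C$ equals $E\min(\tau,n)^{1/2}$ up to absolute multiplicative and additive constants. This gives necessary and sufficient conditions for the bounded log log law, Strassen's law and the central limit theorem on $\mathcal C$, in particular for half-spaces under any law on a separable Banach space. Two questions of Kuelbs and Dudley are answered as a consequence.

## 1. Introduction and preliminaries

Let $X_0,X_1,\dots$ be the coordinates on a countable product of copies of a probability space $(X,\mathcal A,P)$. Write $P_n$ for the empirical measure of $X_1,\dots,X_n$, and $\nu_n:=n^{1/2}(P_n-P)$. Put $b_n:=(2LLn)^{1/2}$, where $LLn$ is $\ln\ln n$ for $n\ge3$ and $1$ otherwise. For $\mathcal C\subset\mathcal A$ let $\|\cdot\|_{\mathcal C}$ be the supremum norm over $\mathcal C$, and set

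$$LS(\mathcal C):=\limsup_n\|\nu_n\|_{\mathcal C}/b_n,\qquad T(\mathcal C):=\sup_n\|\nu_n\|_{\mathcal C}/b_n,$$

$$\sigma(C):=(P(C)(1-P(C)))^{1/2},\qquad \sigma(\mathcal C):=\sup_{C\in\mathcal C}\sigma(C).$$

Following Kuelbs and Dudley (1980), call $\mathcal C$ a *log log class* if $LS(\mathcal C)=\sigma(\mathcal C)$ a.s. Call it a *Strassen log log class* if, almost surely, $\{\nu_n/b_n\}$ is relatively compact in $l^\infty(\mathcal C)$ with limit set

$$B_{\mathcal C}:=\Big\{C\mapsto\int_Cf\,dP:\ \int f\,dP=0,\ \int f^2dP\le1\Big\}.$$

The second property implies the first and passes to subclasses. A *Donsker class* is one for which $\nu_n$ converges in law in $l^\infty(\mathcal C)$ to a tight limit.

Kuelbs and Dudley proved that suitably measurable Donsker classes are Strassen log log classes, with $E\exp(\beta T^2)<\infty$ for all $\beta$. Their Corollary 2.5 applies this to

$$\operatorname{pos}(G):=\{\{g>0\}:g\in G\}$$

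for finite-dimensional spaces $G$ of continuous functions. They left open whether $\sigma(\mathcal C)<LS(\mathcal C)<\infty$ can occur, and whether every log log class is a Strassen log log class. We determine exactly how far the hypothesis of finite dimension can be relaxed.

Two extreme infinite-dimensional cases are known. For all subsets of a countable set with masses $p_i$, the Donsker property is equivalent to $\sum p_i^{1/2}<\infty$ (Borisov and Durst; see Dudley, 1999, Chapter 7), and Berend and Kontorovich (2013) estimate $E\|\nu_n\|$ from both sides. For half-spaces in infinite dimensions even the Glivenko–Cantelli theorem can fail (Sazonov, 1963). For related failures of half-space depth see Dutta, Ghosh and Chaudhuri (2011) and Kuelbs and Zinn (2013).

There are also general criteria. With $\Gamma:=\limsup E\|\nu_n\|_{\mathcal C}/b_n$, the Banach space theory gives $\max(\sigma,\Gamma)\le LS\le\sigma+\Gamma$ (Ledoux and Talagrand, 1991, Chapter 8; Einmahl and Li, 2008). This leaves $\Gamma$ to be found, and does not decide the log log property when $0<\Gamma\le\sigma$. Giné and Zinn (1984) and Talagrand (1988) characterize Donsker classes of sets among the pregaussian ones, which leaves the pregaussian property to be decided. To our knowledge, no explicit criterion covering all $G$ and $P$ has been given.

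A family of functions, or of sets, will be called *admissible* if $(X,\mathcal A)$ is a Suslin measurable space and the family can be written $\{f_y:y\in Y\}$, with $Y$ Suslin and $f_y(x)$ jointly measurable. This is the image admissible Suslin condition of Dudley (1999). By the projection theorem, the suprema and ranks below are then universally measurable. We complete all product measures. By the zero-one law, $LS$ is a.s. constant.

Let $G$ be an admissible vector space. For $V\subset X$, let $\operatorname{rk}V$ be the dimension of the space of restrictions $G|_V$. Say that $V$ *spans* $x$ if every $g\in G$ vanishing on $V$ vanishes at $x$. Define

$$\tau:=\inf\{k\ge0:\{X_1,\dots,X_k\}\text{ spans }X_0\}\le\infty,$$

$$J_n:=E\min(\tau,n)^{1/2},\qquad \Lambda:=\limsup_nJ_n/b_n .$$

Let $r(k):=E\operatorname{rk}\{X_1,\dots,X_k\}$ and $c_k:=k^{1/2}-(k-1)^{1/2}$. A new point raises the rank exactly when it is not spanned, so

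$$r(k)-r(k-1)=\Pr(\tau\ge k),\qquad J_n=\sum_{k\le n}c_k\,(r(k)-r(k-1)).\tag{1.1}$$

Since $c_k$ decreases and $c_1=1$, summation by parts gives:

(1.2) *$J_n$ is a convex combination of $r(1),\dots,r(n)$, with weights not depending on $G$ or $P$.*

## 2. Statements of results

In the first two theorems, $G$ is any admissible vector space, $P$ is any law, and $\mathcal C:=\operatorname{pos}(G)$. The main point of each is the lower bound.

**2.1. THEOREM.** *For every $n\ge 1$,*

$$J_n/9-1/4\ \le\ E\|\nu_n\|_{\mathcal C}\ \le\ 19J_n .$$

**2.2. THEOREM.** *Almost surely,*

$$\sigma(\mathcal C)+\Lambda/9\ \le\ LS(\mathcal C)\ \le\ \sigma(\mathcal C)+19\Lambda .$$

*Moreover:*

(a) *$\mathcal C$ is a log log class iff it is a Strassen log log class iff $\Lambda=0$.*

(b) *$LS(\mathcal C)<\infty$ iff $E\exp(\beta T(\mathcal C)^2)<\infty$ for all $\beta>0$ iff $\Lambda<\infty$.*

(c) *$\mathcal C$ is a Donsker class iff $E\tau^{1/2}<\infty$.*

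Thus these properties depend only on the linear dependences among sample points. The proofs are in Sections 3 and 4. We first put the criteria in geometric form. Let

$$\rho(d):=\inf\{P(X\setminus V):V\in\mathcal A,\ \operatorname{rk}V\le d\},\qquad M_n:=\sum_{d=1}^n(\rho(d)/d)^{1/2},$$

and $\Lambda':=\limsup_n M_n/b_n$.

**2.3. PROPOSITION.** *For admissible $G$ we have $\rho(k)\le\Pr(\tau>k)$, and*

$$J_n\le2+2M_n,\qquad M_n\le1+6J_{n^2}.$$

*Hence $\Lambda'/6\le\Lambda\le2\Lambda'$, and $E\tau^{1/2}<\infty$ iff $\sup_n M_n<\infty$.*

PROOF. Let $F$ be the set of points spanned by $X_1,\dots,X_k$. It is universally measurable, so it contains a set of $\mathcal A$ of the same measure. Also $\operatorname{rk}F\le k$, $E\operatorname{rk}F=r(k)$, and $EP(X\setminus F)=\Pr(\tau>k)\le r(k)/k$. This proves the first assertion and the right half of

$$r(k)\le\inf_{d\ge0}(d+k\rho(d))\le2r(k).$$

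The left half holds because the rank of a sample is at most $\operatorname{rk}V$ plus the number of its points outside $V$.

The numbers $t_d:=d/\rho(d)\in[d,\infty]$, $d\ge1$, are nondecreasing. Let $D=D(k)$ be the number of them that are at most $k$. For $d<D$ we have $k\rho(d)\ge k\rho(D)\ge D$, so the infimum is at least $D$. Taking $d=D+1$ shows it is at most $2D+2$. Hence

$$D(k)/2\le r(k)\le2D(k)+2.$$

Replacing $r$ by $D$ in the sum in (1.1) gives $\sum_{t_d\le n}c_{\lceil t_d\rceil}$, and $(8t)^{-1/2}\le c_{\lceil t\rceil}\le t^{-1/2}$ for $t\ge1$. Both inequalities now follow from (1.2), since the terms of $M_n$ with $t_d>n^2$ total at most 1. Finally, $b_{n^2}/b_n\to1$. □

**2.4. COROLLARY.** *Let $P$ be any Borel law on a separable Banach space. For $d\ge1$ let $\rho(d)$ be the infimum of the mass outside an affine subspace of dimension less than $d$. The class of open half-spaces is a log log class, equivalently a Strassen log log class, iff*

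$$\sum_{d\le n}(\rho(d)/d)^{1/2}=o((LLn)^{1/2}).$$

*It has $LS<\infty$ iff this holds with $O$ in place of $o$. It is a Donsker class iff the series converges, and also iff it is pregaussian.*

PROOF. Let $G$ be the space of continuous affine functions. It is admissible, since dual balls are weak* compact and metrizable. All but the last assertion follow from 2.2 and 2.3.

Donsker classes are pregaussian. Conversely, suppose the limiting Gaussian process is bounded, with expected supremum norm $K$. Let $G_m$ be spanned by the constants and the first $m$ terms of a separating sequence of functionals. By 2.2(c), $\operatorname{pos}(G_m)$ is a Donsker class. The norms of $\nu_N$ on it have bounded means by 2.1, and variances at most $1/4$ by bounded differences. So their means converge to a limit at most $K$. Since $J_N$ increases with $N$, Theorem 2.1 gives $J_n(G_m)\le9(K+1/4)$ for all $m,n$. The rank of a finite set for $G_m$ increases to its rank for $G$. By (1.2), $\sup_n J_n(G)<\infty$. □

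In Banach spaces it is classical that the bounded log log law does not imply the compact one. The next two corollaries answer the questions of Kuelbs and Dudley with countable classes of sets.

**2.5. COROLLARY.** *Let $\mathcal C$ be the class of finite subsets of $\{3,4,\dots\}$, and let $P\{i\}$ be proportional to $i^{-2}(\ln i)^{-2}(LLi)^{-\alpha}$. Then $\mathcal C$ is a Donsker class iff $\alpha>2$, and a log log class iff $\alpha>1$. If $\alpha<1$ then $LS(\mathcal C)=\infty$. If $\alpha=1$ then*

$$\sigma(\mathcal C)<LS(\mathcal C)<\infty .$$

PROOF. Let $G$ be the space of finitely supported functions. Then $\operatorname{rk}V$ is the cardinality of $V$, so $(\rho(d)/d)^{1/2}$ has exact order $(d\ln d)^{-1}(LLd)^{-\alpha/2}$. Thus $M_n$ is bounded for $\alpha>2$, of order $\ln LLn$ for $\alpha=2$, and of order $(LLn)^{1-\alpha/2}$ for $\alpha<2$. □

The same order of $\rho$, and so the same conclusions, hold for half-spaces of $l^2$ under an atomless law. Mix the standard normal laws on the first $2^j$ coordinates, $j\ge2$, with weights proportional to $2^{-j}j^{-2}(\ln j)^{-\alpha}$.

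**2.6. COROLLARY.** *There is a countable log log class, on a countable probability space, which is not a Strassen log log class.*

PROOF. Take $\mathcal C,P,G$ from 2.5 with $\alpha=1$, so that $0<\Lambda'<\infty$. Multiply $P$ by $\delta\in(0,1/2)$, and adjoin two points $a,a'$ with masses $1/2$ and $1/2-\delta$. Extend the functions of $G$ by zero. This multiplies $\rho$ by $\delta$.

By 2.2 and 2.3, for the new law $\mathcal C$ is not a Strassen log log class, and $LS(\mathcal C)\le\delta^{1/2}(1+38\Lambda')$. Choose $\delta$ to make this less than $1/2$. Then $\mathcal C\cup\{\{a\}\}$ has $LS=\sigma=1/2$ by Khinchin's theorem, and it contains $\mathcal C$. □

So adding one set to $\operatorname{pos}(G)$ can destroy the equivalence in 2.2(a).

Behind Theorem 2.1 is a statement about a fixed configuration. For nonempty $\mathcal T\subset\{0,1\}^n$ and independent random signs $\varepsilon_i$, let

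$$R(\mathcal T):=E\max_{t\in\mathcal T}\sum_i\varepsilon_it_i.$$

For a linear subspace $L\subset\mathbb R^n$, regard $\operatorname{pos}(L)$ as a subset of $\{0,1\}^n$.

**2.7. THEOREM.** *Put the coordinates in uniformly random order. Let $w_i$ be the probability that the $i$th coordinate, as a functional on $L$, is not a linear combination of those preceding it. Then*

$$\tfrac15\sum_iw_i^{1/2}\le R(\operatorname{pos}(L))\le5\sum_iw_i^{1/2}.$$

## 3. Proof of the two-sided estimates

We begin with an outline. Multiplying coordinates by positive numbers changes the Euclidean geometry of $L$ but not $\operatorname{pos}(L)$. We use this freedom to bring the diagonal of the orthogonal projection onto $L$ close to $w$. The projection of a noisy copy of $\varepsilon$ then agrees in sign with $\varepsilon_i$ with an advantage of order $w_i^{1/2}$. For the upper bound, we reveal the maximizing set one coordinate at a time in random order.

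The rescaling is that of Barthe (1998) and Forster (2002). Diakonikolas, Kane and Tzamos (2021) use it in learning half-spaces. We include a proof of the form we need.

Call $S\subset\{1,\dots,n\}$ a *basis* if restriction maps $L$ bijectively onto $\mathbb R^S$. Call $y\in L$ *generic* if $y_i=0$ only for those coordinates which vanish on all of $L$.

**3.1. LEMMA.** *If $w$ is a convex combination of indicators of bases, then*

$$E\max_{y\text{ generic}}\sum_i\varepsilon_i1\{y_i>0\}\ \ge\ (2\pi e)^{-1/2}\sum_iw_i^{1/2}.$$

PROOF. We may assume $d:=\dim L\ge1$. Discard the coordinates which vanish on $L$; they have $w_i=0$. Write $L=\{(\langle a,z_i\rangle)_i:a\in\mathbb R^d\}$, where the $z_i$ are nonzero and span $\mathbb R^d$. For $s\in\mathbb R^n$ let

$$N(s):=\sum_ie^{s_i}z_iz_i^{\mathsf T},\qquad F(s):=\ln\det N(s)-\langle w,s\rangle .$$

By the Cauchy–Binet formula, for each basis $S$,

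$$\ln\det N(s)\ge\ln\big(\det(z_i)_{i\in S}\big)^2+\sum_{i\in S}s_i.$$

Averaging over $S$ with the weights defining $w$ shows that $F$ is bounded below. For $\delta>0$, the function $F(s)+\delta(1+|s|^2)^{1/2}$ therefore attains its minimum, and $|\nabla F(s)|\le\delta$ at a minimizer $s$.

For this $s$, let $\Pi$ be the orthogonal projection onto $L_s:=\{(e^{s_i/2}y_i)_i:y\in L\}$. The spaces $L_s$ and $L$ have the same sign patterns, and

$$\Pi_{ii}=e^{s_i}z_i^{\mathsf T}N(s)^{-1}z_i=w_i+\partial_iF(s).$$

Let $\gamma$ be a standard normal vector independent of $\varepsilon$, and put $y:=\Pi(\varepsilon+\gamma)\in L_s$. Fix $i$ and let $p:=\Pi_{ii}>0$. Since $\sum_j\Pi_{ij}^2=p$, we can write

$$y_i=p\,\varepsilon_i+p^{1/2}(U+Z).$$

Here $\varepsilon_i,U,Z$ are independent, $Z$ is standard normal, and $U:=p^{-1/2}\sum_{j\ne i}\Pi_{ij}\varepsilon_j$ has mean 0 and variance $1-p$. In particular, $y$ is a.s. generic. For $|x|\le p^{1/2}$ we have $E(x-U)^2\le1$, so by Jensen's inequality

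$$E\,\varepsilon_i1\{y_i>0\}=\tfrac12\Pr(|U+Z|\le p^{1/2})=\frac1{2(2\pi)^{1/2}}\int_{-p^{1/2}}^{p^{1/2}}Ee^{-(x-U)^2/2}dx\ge\Big(\frac p{2\pi e}\Big)^{1/2}.$$

Sum over $i$ and let $\delta\downarrow0$. □

The vector $w$ of Theorem 2.7 satisfies the hypothesis of 3.1, because for each ordering the coordinates not spanned by their predecessors form a basis. Let $\varphi_i(k)$ be the probability that $i$ is selected, given that it is in position $k$. Then $nw_i=\sum_k\varphi_i(k)$.

The $k$th partial sum of this series is at most $k$. So the square root of the partial sums increases by at least $c_k\varphi_i(k)$ at step $k$, and

$$w_i^{1/2}\ge n^{-1/2}\sum_{k\le n}c_k\varphi_i(k).\tag{3.2}$$

The next lemma allows a fixed rule for breaking ties, which Section 4 will need.

**3.3. LEMMA.** *Let $G$ be admissible, $A\in\mathcal A$, and $D_g:=\{g>0\}\cup(\{g=0\}\cap A)$. For each $n$ there is a nonrandom $s\in\{-1,1\}$ with*

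$$E\sup_{g\in G}s\,\nu_n(D_g)\ge J_n/9-1/4.$$

PROOF. Given the sample, apply 3.1 and (3.2) to $L:=\{(g(X_i))_{i\le n}:g\in G\}$. For a generic element, $1_{D_g}(X_i)=1\{g(X_i)>0\}$ except at coordinates vanishing on $L$. Those coordinates contribute terms $\varepsilon_i1_A(X_i)$, which do not depend on $g$ and have mean zero. Since $E\varphi_i(k)=\Pr(\tau\ge k)$, we obtain

$$E\sup_g\sum_i\varepsilon_i1_{D_g}(X_i)\ge(2\pi e)^{-1/2}n^{1/2}J_n .$$

Centering the indicators lowers the left side by at most $E(\sum\varepsilon_i)^+\le n^{1/2}/2$. Now condition on the signs and split the centered sum according to the value of $\varepsilon_i$. By Jensen's inequality, restoring the missing indices in either part can only increase its expected supremum. Thus

$$E\sup_g\nu_n(D_g)+E\sup_g(-\nu_n(D_g))\ge(2\pi e)^{-1/2}J_n-1/2.$$

Finally, $(2\pi e)^{-1/2}>2/9$. □

We turn to the upper bound, which is of random entropy type. Its proof combines the comparison of prediction error with information in Haussler, Kearns and Schapire (1994) and a martingale form of chaining with information (cf. Asadi, Abbe and Verdú, 2018).

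For $\mathcal T\subset\{0,1\}^n$ and $S\subset\{1,\dots,n\}$, let $\Delta(S)$ be the number of restrictions of members of $\mathcal T$ to $S$. Let $v(S)$ be the largest size of a subset of $S$ shattered by $\mathcal T$. We use the following result of Haussler, Littlestone and Warmuth (1994): *the number of unordered pairs of restrictions to $S$ differing in exactly one coordinate is at most $v(S)\Delta(S)$.*

**3.4. LEMMA.** *Let $v_k$ be the average of $v(S)$ over sets of size $k$. Then*

$$R(\mathcal T)\le(2n\ln2)^{1/2}\sum_{k\le n}v_kk^{-3/2}.$$

PROOF. Let $h_k$ be the average of $\ln\Delta(S)$ over sets of size $k$, so $h_0=0$. If $e_i$ pairs of restrictions to $S$ differ only at $i$, then $\Delta(S\setminus\{i\})=\Delta(S)-e_i$ and $e_i\le\Delta(S)/2$. Since $-\ln(1-x)\le2x\ln2$ on $[0,1/2]$, averaging over $i\in S$ and over $S$ gives

$$h_k-h_{k-1}\le(2\ln2)\,v_k/k.\tag{3.5}$$

Let $t=t(\varepsilon)$ be a maximizer in the definition of $R$, and let $\pi$ be an independent uniform permutation. Let $\mathcal F_k$ be generated by $\pi,t_{\pi(1)},\dots,t_{\pi(k)}$, and put

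$$u_k:=E(t\mid\mathcal F_k),\qquad m_k:=E(\varepsilon\mid\mathcal F_k).$$

Then $m_0=0$, $u_n=t$ and $R=E\langle m_n,u_n\rangle$. By orthogonality of martingale increments and the Cauchy–Schwarz inequality,

$$R^2\le\Big(\sum_kk^{-1/2}E|m_k-m_{k-1}|^2\Big)\Big(\sum_kk^{1/2}E|u_k-u_{k-1}|^2\Big).\tag{3.6}$$

Let $H_k$ be the entropy of $(t_{\pi(1)},\dots,t_{\pi(k)})$ given $\pi$, so that $H_k\le h_k$. For sequences with $x_0=0$ put $\Psi(x):=\sum_{k\le n}k^{-1/2}(x_k-x_{k-1})$. Summation by parts shows that $\Psi$ is increasing in each $x_k$.

If an event has probability $p$ and $m$ is the conditional mean of $\varepsilon$ on it, then

$$p\,e^{|m|^2}\le Ee^{\langle m,\varepsilon\rangle}\le e^{|m|^2/2},$$

so $|m|^2\le2\ln(1/p)$. Applying this given $\pi$ yields $E|m_k|^2\le2H_k$. Hence the first factor in (3.6) is at most $2\Psi(h)$.

The vector $u_{k-1}$ depends on $\pi$ only through $\pi(1),\dots,\pi(k-1)$, and $\pi(k)$ is uniform on the remaining indices. So, with $q:=\Pr(t_{\pi(k)}=1\mid\mathcal F_{k-1})$,

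$$E|t-u_{k-1}|^2=(n-k+1)\,Eq(1-q)\le\frac{n}{4\ln2}(H_k-H_{k-1}).$$

Here we used that the binary entropy of $q$ is at least $4q(1-q)\ln2$. The second factor in (3.6) equals $\sum_kc_kE|t-u_{k-1}|^2$. As $c_k\le k^{-1/2}$, it is at most $n\Psi(h)/(4\ln2)$. Thus $R^2\le n\Psi(h)^2/(2\ln2)$, and (3.5) finishes the proof. □

PROOF OF THEOREMS 2.7 AND 2.1. The lower bounds follow from 3.1, and from 3.3 with $A=\varnothing$.

Coordinates shattered by $\operatorname{pos}(L)$ are linearly independent on $L$. Indeed, a relation $\sum a_iy_i=0$ with some $a_i>0$ excludes the pattern $\{i:a_i>0\}$. So $v_k\le r_k$, where $r_k$ is the average rank of $k$ coordinates. By convexity,

$$\sum_{k\ge j}k^{-3/2}\le2(j-\tfrac12)^{-1/2}\le4c_j,$$

and therefore

$$\sum_{k\le n}r_kk^{-3/2}\le4\sum_{k\le n}c_k(r_k-r_{k-1}).\tag{3.7}$$

Now $r_k-r_{k-1}=n^{-1}\sum_i\varphi_i(k)$. So 3.4, (3.7) and (3.2) give $R\le4(2\ln2)^{1/2}\sum w_i^{1/2}$, which proves 2.7.

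For the subspace $L$ defined by the sample, $Er_k=r(k)$. Symmetrization and the fact that $\varnothing\in\mathcal C$ give $E\|\nu_n\|_{\mathcal C}\le4n^{-1/2}ER(\operatorname{pos}(L))$. By 3.4, (3.7) and (1.1),

$$E\|\nu_n\|_{\mathcal C}\le4(2\ln2)^{1/2}\sum_{k\le n}r(k)k^{-3/2}\le19J_n.\tag{3.8}$$

This proves 2.1. □

## 4. Proof of the log log laws

For the upper bound in Theorem 2.2, we split $X$ into a set $V$ of finite rank and a remainder of small measure. For the lower bound, we choose a positivity set on $V$ to follow an ordinary log log fluctuation. We then use the functions vanishing on $V$ to gain the amount in 3.3 outside $V$. The two gains add.

We need one more known result: *an admissible Vapnik–Červonenkis class is a Donsker class and a Strassen log log class.* See Dudley (1978) and Kuelbs and Dudley (1980, Corollary 2.4). For the present measurability hypothesis, see Dudley and Philipp (1983) and Dudley (1999).

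The next lemma uses the martingale method of Yurinskii (1974), as do Lemmas 3.5 and 3.17 of Kuelbs and Dudley.

**4.1. LEMMA.** *Let $\mathcal D$ be an admissible class of subsets of a set $W$ with $P(W)\le\eta$, where $\eta>0$. Suppose $\Gamma:=\limsup E\|\nu_n\|_{\mathcal D}/b_n<\infty$. Then $LS(\mathcal D)\le\Gamma+2\eta^{1/2}$, and $E\exp(\beta T(\mathcal D)^2)<\infty$ for all $\beta>0$.*

PROOF. Put $a_n:=n^{1/2}b_n$. The sequence $Z_n:=n^{1/2}\|\nu_n\|_{\mathcal D}$ is a submartingale. Changing one $X_i$ changes $Z_n$ by at most 1, and not at all if both values are outside $W$. So the martingale differences of $Z_n-EZ_n$ are bounded by 1 and have conditional variances at most $\eta$. Hence

$$E\exp(\lambda(Z_n-EZ_n))\le\exp(n\eta\lambda^2),\qquad 0\le\lambda\le1.$$

By Doob's inequality, for large $n$,

$$\Pr\Big(\max_{m\le n}Z_m>EZ_n+2\eta^{1/2}a_n\Big)\le\exp(-2LLn).$$

Apply the Borel–Cantelli lemma along $n=\lfloor q^i\rfloor$ and let $q\downarrow1$. This proves the first assertion.

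Hoeffding's lemma likewise gives $\Pr(\max_{m\le n}Z_m>EZ_n+u)\le\exp(-2u^2/n)$. Let $K:=\sup_n EZ_n/a_n$ and $t\ge4\max(K,1)$. For large $i$ we have $a_{2^i}\le2a_{2^{i-1}}$, so

$$\Pr\Big(\max_{2^{i-1}<m\le2^i}Z_m/a_m>t\Big)\le(i\ln2)^{-t^2/4}.$$

If $i_0=i_0(\beta)$ is large enough, the sum over $i\ge i_0$ is $O(\exp(-2\beta t^2))$. The finitely many remaining $Z_m/a_m$ are bounded. □

**The upper bound and the sufficiency assertions.** Suppose $\Lambda<\infty$. Theorem 2.1 and Lemma 4.1 with $W=X$ give the exponential moments in (b).

Since $\Pr(\tau>n)\le J_n/n^{1/2}\to0$, Proposition 2.3 provides, for each $\eta\in(0,1)$, a set

$$V\in\mathcal A\quad\text{with}\quad\operatorname{rk}V<\infty,\qquad P(X\setminus V)\le\eta.\tag{4.2}$$

The class $\mathcal C_V:=\{C\cap V:C\in\mathcal C\}$ is an admissible Vapnik–Červonenkis class, and $\sigma(\mathcal C_V)\le\sigma(\mathcal C)+\eta^{1/2}$. The class $\mathcal D:=\{C\setminus V:C\in\mathcal C\}$ equals $\operatorname{pos}(1_{X\setminus V}G)$, for which the expected ranks are at most $\min(r(k),k\eta)$. By (3.8),

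$$E\|\nu_n\|_{\mathcal D}\le4(2\ln2)^{1/2}\sum_{k\le n}\min(r(k),k\eta)\,k^{-3/2}\le19J_n.\tag{4.3}$$

So $LS(\mathcal D)\le19\Lambda+2\eta^{1/2}$, and

$$LS(\mathcal C)\le LS(\mathcal C_V)+LS(\mathcal D)\le\sigma(\mathcal C)+19\Lambda+3\eta^{1/2}.$$

Letting $\eta\downarrow0$ gives the upper bound.

Suppose $\Lambda=0$. Almost surely, the functions $C\mapsto\nu_n(C\cap V)/b_n$ are relatively compact in $l^\infty(\mathcal C)$. Their limit set is obtained from $B_{\mathcal C}$ by replacing $\int_C$ with $\int_{C\cap V}$, so it is within Hausdorff distance $\eta^{1/2}$ of $B_{\mathcal C}$. Their distance from $\nu_n/b_n$ has upper limit at most $2\eta^{1/2}$.

Let $\eta\downarrow0$ along a sequence. Then $\{\nu_n/b_n\}$ is a.s. totally bounded, and its limit set is at Hausdorff distance zero from $B_{\mathcal C}$. The set $B_{\mathcal C}$ is closed, by weak compactness of the unit ball of $L^2(P)$. So $\mathcal C$ is a Strassen log log class.

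Suppose $E\tau^{1/2}<\infty$. Then $\sum r(k)k^{-3/2}<\infty$ by (3.8). By (4.3) and dominated convergence, $\sup_nE\|\nu_n\|_{\mathcal D}\to0$ as $\eta\downarrow0$. Each $\mathcal C_V$ is a Donsker class, so $\nu_n$ is asymptotically tight in $l^\infty(\mathcal C)$. With the finite-dimensional central limit theorem, this shows that $\mathcal C$ is a Donsker class.

**The lower bound.** A function of $n$ independent variables which changes by at most $n^{-1/2}$ in each variable has variance at most $1/4$. Therefore:

(4.4) *Such a function is at least its mean minus 1 with probability at least $3/4$.*

If $\Lambda=\infty$, then 2.1, (4.4) and the zero-one law give $LS(\mathcal C)=\infty$. So assume $\Lambda<\infty$.

Fix $g_0\in G$, $A:=\{g_0>0\}$ and $\kappa\in(0,1)$. Take $V$ as in (4.2), of rank $d$. Let $G_V$ be the space of functions in $G$ vanishing on $V$. It is defined by vanishing at $d$ points, so it is admissible and has codimension $d$. Ranks for $G_V$ are smaller than those for $G$ by at most $d$. By (1.2), $J_m(G_V)\ge J_m-d$.

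For $g\in G_V$ define $D_g$ as in 3.3. Then $D_g\cap V=A\cap V$. Also $D_g$ is the pointwise limit of $\{g_0+tg>0\}$ as $t\to\infty$, so $|\nu_m(D_g)|\le\|\nu_m\|_{\mathcal C}$ by dominated convergence. Since $E\nu_m(A\cap V)=0$, Lemma 3.3 gives a sign $s=s_m$ such that

$$Y_m:=\sup_{g\in G_V}s\,\nu_m(D_g\setminus V)\quad\text{satisfies}\quad EY_m\ge(J_m-d)/9-1/4.$$

Moreover,

$$\|\nu_m\|_{\mathcal C}\ge s\,\nu_m(A\cap V)+Y_m.\tag{4.5}$$

Let $f_0:=1_{A\cap V}-P(A\mid V)1_V$ and $\sigma_V:=(\int f_0^2\,dP)^{1/2}$. Then $\sigma_V\to\sigma(A)$ as $\eta\downarrow0$. Put $f:=f_0/\sigma_V$, or $f:=0$ if $\sigma_V=0$. This function is bounded, vanishes off $V$, and satisfies

$$\int f\,dP=0,\qquad\int f^2dP\le1,\qquad\int_{A\cap V}f\,dP=\sigma_V .$$

For large $m$, define a probability $Q$ by

$$dQ:=(1+s\kappa b_mm^{-1/2}f)\,dP.$$

The variable $Y_m$ depends only on the sample points outside $V$, and $Q=P$ there. So $Y_m$ has the same law under $Q^m$ as under $P^m$. With $\nu_m$ still centered at $P$, the mean of $s\,\nu_m(A\cap V)$ under $Q^m$ is $\kappa\sigma_Vb_m$. Applying (4.4) to the right side of (4.5), we find that the event

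$$\mathcal E_m:=\{\|\nu_m\|_{\mathcal C}\ge\kappa\sigma_Vb_m+(J_m-d)/9-5/4\}$$

has $Q^m(\mathcal E_m)\ge3/4$.

By Taylor expansion, $\ell:=\ln(dQ^m/dP^m)$ has, under $Q^m$, mean at most $(\kappa^2+o(1))LLm$ and variance $O(LLm)$. Hence $Q^m(\ell\le\kappa LLm)\to1$. For large $m$, then,

$$P^m(\mathcal E_m)\ge e^{-\kappa LLm}\,Q^m(\mathcal E_m\cap\{\ell\le\kappa LLm\})\ge\tfrac12(\ln m)^{-\kappa}.\tag{4.6}$$

Choose $N_j\to\infty$ with $J_{N_j}/b_{N_j}\to\Lambda$, and fix an integer $q\ge2$. Let $I$ be the set of $i$ such that $N_j\le q^i\le N_j^2$ for some $j$. Since $J_m$ is nondecreasing and $b_{N^2}/b_N\to1$, we have $J_{q^i}/b_{q^i}\to\Lambda$ along $I$. Also $\sum_{i\in I}i^{-\kappa}=\infty$, because the indices belonging to a single $j$ contribute an amount of order $(\ln N_j)^{1-\kappa}$.

Cut the sample into consecutive blocks of lengths $q^i$, ending at $n_i:=q+\dots+q^i$. By (4.6), independence and the Borel–Cantelli lemma, almost surely the $i$th block belongs to $\mathcal E_{q^i}$ for infinitely many $i\in I$.

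The sum of $\delta_{X_k}-P$ over the $i$th block is $n_i^{1/2}\nu_{n_i}-n_{i-1}^{1/2}\nu_{n_{i-1}}$. Since $n_i/q^i\to q/(q-1)$ and $n_{i-1}/q^i\to1/(q-1)$, the triangle inequality gives

$$\frac{q^{1/2}+1}{(q-1)^{1/2}}\,LS(\mathcal C)\ge\kappa\sigma_V+\Lambda/9 .$$

Let $q\to\infty$, $\kappa\uparrow1$ and $\eta\downarrow0$, and take the supremum over $g_0$. This proves $LS(\mathcal C)\ge\sigma(\mathcal C)+\Lambda/9$.

The necessity assertions in (a) and (b) follow, since $LS\le T$. Finally, for a Donsker class $\|\nu_n\|_{\mathcal C}$ is bounded in probability, hence in mean by (4.4). Theorem 2.1 then gives $E\tau^{1/2}=\sup_nJ_n<\infty$. This completes the proof of Theorem 2.2. □
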